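\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\kwd}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Obl}{\mathcal{O}}
\newcommand{\sh}{\mathbin{\|}}
\newcommand{\shk}[1]{\mathbin{\|_{#1}}}
\newcommand{\lv}{\operatorname{lv}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ex}{\operatorname{ex}}
\begin{document}

\title{Business Process Full Compliance by Finite Aggregation Tables:
Characterisation and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine when full compliance of structured process models
can be decided by finite aggregation tables, which assign one of finitely many
classes to each block of the process tree, from the leaves to the root. For
every regular set of violating executions, such tables exist if and only if
there is a number $k$ with the following property: whenever two concurrent task
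sequences can be interleaved to produce a violation, in any surrounding
execution, they can also produce one in at most $k$ uninterrupted segments.

Tables are known to exist for conditional obligations over literals. We show
that their existence is undecidable, and r.e.-complete, for finite sets of
maintenance obligations whose requirement, trigger and deadline are
propositional formulae evaluated on states. When tables exist they can be
computed, but their least size has no computable bound.
\end{abstract}

\section{Introduction}

A business process model with choices and concurrent branches can describe far
more executions than an auditor could inspect. An organisation that has to
certify such a model would therefore like to summarise each block once, and to
derive the verdict on the whole model from these summaries.

Proving that every execution of a structured model is compliant is
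co\textbf{NP}-complete when the obligations are part of the input and may
contain formulae~\cite{CGK15,CGB21}. For conditional obligations over literals,
Colombo Tosatto, Governatori and van Beest~\cite{CGB20} give a polynomial
procedure based on summaries. They devise a few classes of blocks by hand, and
list in \emph{aggregation tables} how the class of a block follows from the
classes of its children. Amarilli and Paperman~\cite{AP18} study the complexity
of finding an ordering of tasks in a fixed regular language, and obtain several
tractable and several \textbf{NP}-hard cases. To our knowledge, it has not been
asked which regulations have aggregation tables at all, or whether an algorithm
could tell.

In this paper, we answer both questions. We first show that a regular set of
violating executions has tables exactly when a bounded number of switches
between two concurrent task sequences always suffices to expose a violation
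(Theorem~\ref{thm:char}). So there is no other reason for which finitely many
classes can be enough. We then show that it is undecidable whether a finite set
of maintenance obligations, with formulae evaluated on states, has tables
(Theorem~\ref{thm:undec}). Tables can be constructed automatically whenever
they exist, but no algorithm can always report that they do not.

Bounding the switches is the idea behind context-bounded model
checking~\cite{QR05}. That a bound yields finite summaries is essentially known:
our construction adapts Lal and Reps~\cite{LR09}, and Hashiguchi~\cite{Has91}
proved that a regular language of finite \emph{rank}, a closely related bound,
has a regular closure under partial commutation (see also~\cite{MU19}). The
converse of Hashiguchi's theorem is false. The new part of
Theorem~\ref{thm:char} is that a converse does hold for interleavings once all
surrounding executions are taken into account. Its proof uses Simon's
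factorisation forests~\cite{Sim90}. The closest undecidability result we know is
Sakarovitch's~\cite{Sak92}, on the regularity of a single closure under a given
commutation relation. Tables have to work for every part of an execution and
every way of dividing it between two branches, and our proof takes a different
route. It encodes the domino problem~\cite{Ber66} by comparing two Toeplitz
words~\cite{JK69}, with a hierarchy of levels in the spirit of
Robinson~\cite{Rob71}. Salo and T\"orm\"a~\cite{ST14} encode computations in
infinite words with two heads that move back and forth; our two heads can only
advance.

The paper is organised as follows. Section~\ref{sec:problem} defines the
compliance problem and aggregation tables, and Section~\ref{sec:bounded} gives
the characterisation. Section~\ref{sec:patterns} translates tilings into a
problem about pairs of words, which Section~\ref{sec:obligations} translates
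into obligations. Section~\ref{sec:conclusion} concludes. The proofs are in
Appendices~\ref{app:bounded}--\ref{app:obligations}.

\section{The Compliance Problem}\label{sec:problem}

We recall process models and regulatory frameworks, and then make precise what
it means to evaluate the former against the latter by tables.

\subsection{Structured Process Models}

Fix a finite set of propositional variables, those mentioned by the regulation.
An \emph{annotation} is a consistent set of literals over these variables, and
$A$ is the finite set of all annotations. Only the annotation of a task matters
for compliance, so we write tasks as letters of $A$. For words $u,v$, the set of
their interleavings is $u\sh v$, and the notation extends to sets of words.

\begin{definition}[Blocks and Executions]
A block is a task $a\in A$, or is built from two blocks by \kwd{SEQ}, \kwd{XOR}
or \kwd{AND}. Its set of executions is given by $\Sigma(a)=\{a\}$ and
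\begin{align*}
\Sigma(\kwd{SEQ}(B_1,B_2))&=\Sigma(B_1)\,\Sigma(B_2),\\
\Sigma(\kwd{XOR}(B_1,B_2))&=\Sigma(B_1)\cup\Sigma(B_2),\\
\Sigma(\kwd{AND}(B_1,B_2))&=\Sigma(B_1)\sh\Sigma(B_2).
\end{align*}
\end{definition}

Blocks with more children are obtained by nesting, and any block may serve as a
process model.\footnote{Requiring start and end tasks changes nothing. Tables
that are correct on the blocks $\kwd{SEQ}(s,\kwd{SEQ}(B,e))$ give tables for
each language $\{w: swe\in L\}$. By Theorem~\ref{thm:char} these languages are
$k$-bounded for a common $k$, and then $L$ is $(k+2)$-bounded.}

\begin{definition}[Trace]
A state is a valuation of the variables. Initially every variable is false. A
task makes the literals of its annotation true and leaves the other variables
unchanged. The trace of $a_1\cdots a_n$ is $\sigma_1,\dots,\sigma_n$, where
$\sigma_i$ is the state after $a_i$.
\end{definition}

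\subsection{Regulatory Framework}

\begin{definition}[Conditional Obligation]\label{def:obl}
An obligation $\Obl^o\langle r,t,d\rangle$ has a type $o\in\{a,m\}$ and three
propositional formulae: a requirement $r$, a trigger $t$ and a deadline $d$. A
trace $\sigma_1,\dots,\sigma_n$ violates it if there are $i\le j$ with
$\sigma_i\models t$ and:
\begin{description}
\item[Achievement ($o=a$)] $\sigma_j\models d$ or $j=n$, and none of
$\sigma_i,\dots,\sigma_j$ satisfies $r$;
\item[Maintenance ($o=m$)] $\sigma_j\not\models r$, and none of
$\sigma_i,\dots,\sigma_{j-1}$ satisfies $d$.
\end{description}
\end{definition}

A \emph{framework} is a finite set of obligations. Its \emph{failure language}
$L\subseteq A^*$ consists of the words whose trace violates one of them, so a
block $B$ is \emph{fully compliant} if $\Sigma(B)\cap L=\emptyset$. A finite
automaton for $L$ is obtained by storing the current state, the obligations in
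force, and whether a violation has occurred.

Triggers are evaluated on states, as in the treatment of formulae
in~\cite{CGB21}. In~\cite{CGB20} a literal trigger is instead looked up in the
annotation of the current task. The results of Section~\ref{sec:bounded} hold
for every regular $L$ and hence for both readings. Those of
Section~\ref{sec:obligations} use Definition~\ref{def:obl}.

\subsection{Aggregation Tables}

\begin{definition}[Aggregation Tables]\label{def:tables}
Aggregation tables for $L\subseteq A^*$ consist of a finite set $C$ of classes,
a class for each task in $A$, a function $C\times C\to C$ for each of
\kwd{SEQ}, \kwd{XOR} and \kwd{AND}, and a set $C_{\mathrm{fail}}\subseteq C$.
They determine a class $\kwd{cl}(B)$ for each block $B$ from the leaves upwards,
and are required to satisfy
\[
\kwd{cl}(B)\in C_{\mathrm{fail}}\iff \Sigma(B)\cap L\neq\emptyset
\qquad\text{for every block }B .
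\]
A framework has tables if its failure language does.
\end{definition}

This is the usual notion of recognition by a finite algebra (compare
\cite{LW00}), applied to full compliance. Once tables are fixed, a model is
checked in linear time. The definition places no restriction on what a class
means. For instance, the procedure of~\cite{CGB20} uses sets of classifications
and treats each trigger task separately. It fits the definition if the class of
a block records its classifications when the chosen trigger task lies outside
it, together with all those that arise when it lies inside.

\section{Bounded Switching}\label{sec:bounded}

A \emph{schedule} of $(u,v)$ is an interleaving in which every task remembers
whether it came from $u$ or from $v$. A \emph{segment} of a schedule is a
maximal run of consecutive tasks with the same origin. We write $u\shk{k}v$ for
the set of words given by schedules with at most $k$ segments.

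\begin{definition}[Bounded Language]\label{def:bounded}
A language $L\subseteq A^*$ is $k$-bounded if for all $x,u,v,y\in A^*$,
\[
x\,(u\sh v)\,y\cap L\neq\emptyset
\quad\Longrightarrow\quad
x\,(u\shk{k} v)\,y\cap L\neq\emptyset .
\]
It is bounded if it is $k$-bounded for some $k$. We call $(x,y)$ the context.
\end{definition}

The new schedule may cause a different violation from the old one. All that is
asked is that it causes some violation.

\begin{example}[Failure $\Delta$-constraints]\label{ex:delta}
A language $A_0^*a_1A_1^*\cdots a_mA_m^*$, with $A_i\subseteq A$, is
$(2m+2)$-bounded: keep the tasks matched to $a_1,\dots,a_m$ in place, and in
each gap run the tasks of $u$ before those of $v$. A union of $k$-bounded
languages is $k$-bounded. In their simplified form, the failure
$\Delta$-constraints of~\cite{CGB20} each ask for at most three tasks and forbid
some literals between them. Any set of such constraints is therefore
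$8$-bounded.
\end{example}

\begin{example}[Adding a Failure Condition]\label{ex:mask}
Over two tasks $a,b$, the language $(ab)^*$ is not bounded, as $u=a^n$ and
$v=b^n$ show. The larger language $(ab)^*\cup A^*aaA^*$, taken
from~\cite{AP18}, is $6$-bounded. Its second part is covered by
Example~\ref{ex:delta}, so consider a schedule that completes a word of
$(ab)^*$. If $u$ and $v$ both contain an $a$, we can make these adjacent with
four segments. Otherwise, say $v\in b^*$. Then either $u$ contains $aa$ and the
schedule $uv$ will do, or tasks of $v$ occur only at the two ends of the given
schedule.
\end{example}

\begin{theorem}[Characterisation]\label{thm:char}
A regular language $L\subseteq A^*$ has aggregation tables if and only if it is
bounded. More precisely:
\begin{enumerate}
\item If $L$ has tables with $c$ classes, then $L$ is $k$-bounded for
$k=3(2k_1)^{9n}$, where $n=c+1$ and $k_1=3(24n^3)^{9n}$.
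\item If $L$ is $k$-bounded, then tables for $L$ can be computed from $k$ and an
automaton for $L$. They can be made to cover also loops, that is, blocks
$\kwd{LOOP}(B)$ with executions $\Sigma(B)^+$.
\end{enumerate}
\end{theorem}

The first part is the harder one. A class can only tell us that some violating
schedule exists, and says nothing about its shape. Indeed, a known example shows
that this is not enough in a single context: for $L=(ab)^*(a^*\cup b^*)$, every
pair $(a^m,b^n)$ has a violating schedule, yet $(a^n,b^n)$ needs $2n$ segments.
The proof first treats periodic $u$ and $v$, where tasks can be moved between
two parts of a schedule until each part is almost sequential. It then removes
the assumption of periodicity, one word at a time.

\begin{theorem}[Checking a Given Bound]\label{thm:fixedk}
Given an automaton for $L$ and a number $k\ge1$, it is decidable whether $L$ is
$k$-bounded.
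\end{theorem}

Trying $k=1,2,\dots$ therefore finds tables whenever there are any. The next two
sections show that this search cannot be cut off.

\section{Approach: \emph{Unavoidable Patterns}}\label{sec:patterns}

Example~\ref{ex:mask} suggests a way to make boundedness hard to decide. One
failure condition needs many switches, and the question is whether the others
always make it redundant. We first set this up for pairs of words read in
lockstep.

\begin{definition}[Patterns]\label{def:pattern}
A pattern over an alphabet $\Omega$ is a sequence $(T_1,\dots,T_m)$ of subsets
of $\Omega\times\Omega$, called stages, with $m\ge1$. Two words meet the pattern
if they have factors $a_1\cdots a_l$ and $b_1\cdots b_l$, respectively, such
that
\[
(a_1,b_1)\cdots(a_l,b_l)\in T_1^+T_2^+\cdots T_m^+ .
\]
They meet a set $\Pi$ of patterns if they meet one of its members. The set $\Pi$
is:
\begin{description}
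\item[unavoidable] if, for some $\ell\ge1$, any two words of length $\ell$ meet
$\Pi$;
\item[separating] if there are words $u_1,u_2,\dots$ such that $u_n$ and
$u_{n'}$ meet $\Pi$ exactly when $n=n'$.
\end{description}
\end{definition}

A \emph{tile set} is a finite set $W$ together with two relations, saying which
tile may stand to the right of which, and which may stand above which. By
Berger's theorem~\cite{Ber66}, the set of tile sets that do not tile the plane
is r.e.-complete. By compactness, a tile set tiles the plane if it tiles
arbitrarily large squares.

\begin{theorem}[Tiles to Patterns]\label{thm:tiles}
From a tile set $W$ one can compute an alphabet $\Omega$ and a finite set $\Pi$
of patterns that is separating if $W$ tiles the plane, and unavoidable
otherwise.
\end{theorem}

The idea is to store the tile of cell $(e,e')$ at the positions that are
divisible exactly by $7^e$ and $11^{e'}$. A pattern cannot compute these
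exponents, but it can compare them by looking at where two words differ.

\subsection{Digit Tracks}

Let $p\in\{7,11\}$ and $D_p=\{1,\dots,p-1\}$. For an integer $n=p^ek$ with
$p\nmid k$, the \emph{level} of $n$ is $\lv_p(n)=e$ and its \emph{digit} is
$\dg_p(n)=k\bmod p$. The sequence $\dg_p(1),\dg_p(2),\dots$ counts from $1$ to
$p-1$ over and over, and keeps every $p$th place for a copy of itself.

\begin{definition}[Counting and Mismatch Words]\label{def:mismatch}
A word $f$ over $D_p$ is counting if there is $r$ such that
$f(i)\equiv i+r\pmod p$ at every position $i$ with $p\nmid i+r$.

For words $f,g$ over $D_p$ on the same interval of positions, the mismatch word
$\mu(f,g)$ lists, in order, the pairs $(f(n),g(n))$ with $f(n)\neq g(n)$.

For $c\in D_p$, let $E_c$ be the finite set of words
\[
(1,3)(2,4)\cdots(p-3,p-1)\;\alpha\;(p-1,1)\;\beta ,
\]
where $\alpha$ is empty or is a pair $(p-2,c')$ with $c'\neq p-2$, and $\beta$
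is empty if $c=2$ and is $(c,2)$ otherwise. A position $n$ of $(f,g)$ is:
\begin{description}
\item[flat] if it supplies the middle letter of a factor $(3,1)(4,2)(5,3)$ of
$\mu(f,g)$;
\item[raised] if it supplies the last letter of a factor of $\mu(f,g)$ that lies
in $E_3E_4$.
\end{description}
\end{definition}

\begin{example}[Mismatches]
For $p=7$, comparing $\dg(n)$ with $\dg(n+2)$ on $1\le n\le7$ gives
\[
(1,3)(2,4)(3,5)(4,6)(5,1)(6,1)(1,2)\in E_1 .
\]
Comparing $\dg(n)$ with $\dg(n+14)$ on $1\le n\le49$ gives the same mismatch
word, with its letters seven positions apart. So one rule about mismatch words
applies at every level.
\end{example}

We will see that, on shifted copies of the digit sequence, the two words have
the same level at a flat position, and the level in $f$ is higher by one at a
raised position.

\subsection{Forbidden Conditions}

Let $\Omega=D_7\times D_{11}\times W\times\{0,1\}\times\{0,1\}$. The components
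of a letter are its two \emph{digits}, its \emph{tile}, its \emph{parity} and
its \emph{flag}. The digits of a word form its \emph{$7$-track} and its
\emph{$11$-track}.

\begin{definition}[Forbidden Conditions]\label{def:forbidden}
A pair of words over $\Omega$ of the same length is forbidden if one of the
following holds.
\begin{description}
\item[(R1)] A track of one of the words has a factor of length $4$ that is not
counting.
\item[(R2)] For the two $7$-tracks $f,g$, or the two $11$-tracks $f,g$, one of
$\mu(f,g)$ and $\mu(g,f)$ has a factor in
$E_{c_1}E_{c_2}E_{c_3}E_{c_4}(1,3)$ where $c_1c_2c_3c_4$ is not counting.
\item[(R3)] Some position, with tile $\theta$ in the first word and $\theta'$ in
the second, is
\begin{itemize}
\item flat in both tracks, and $\theta\neq\theta'$; or
\item raised in the $7$-tracks and flat in the $11$-tracks, and $\theta$ may not
stand to the right of $\theta'$; or
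\item flat in the $7$-tracks and raised in the $11$-tracks, and $\theta$ may not
stand above $\theta'$.
\end{itemize}
\item[(R4)] There are two distinct positions at which both words have flag $1$.
\end{description}
\end{definition}

Avoiding (R1) and (R2) forces the tracks to be digit sequences, one level after
another. Avoiding (R3) then forces the tiles to form a tiling. Condition (R4) is
the one that separates, and the parity is used only to express the conditions as
patterns.

\section{From Patterns to Obligations}\label{sec:obligations}

We now simulate a set $\Pi$ of patterns by a framework. Two concurrent branches
will each write a word into a register, and an obligation will be violated when
a schedule follows a pattern.

\subsection{Registers}

Let $N=4m_0+4$, where $m_0$ is the largest number of stages in $\Pi$, and let
$\Gamma=\Omega\times\{0,\dots,N-1\}$. Define a successor relation on $\Gamma$ by
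\[
(a,i)\to(a,i+1)\quad(i<N-1),\qquad\qquad (a,N-1)\to(b,0),
\]
for all $a,b\in\Omega$. The \emph{expansion} $\ex(u)$ of a word over $\Omega$
replaces each letter $a$ by $(a,0)\cdots(a,N-1)$.

The variables are $P_\gamma$ and $Q_\gamma$ for $\gamma\in\Gamma$. A state is
\emph{legal} if exactly one $P_\gamma$ and exactly one $Q_{\gamma'}$ are true.
We then write it as $[\gamma,\gamma']$, and say that the registers $P$ and $Q$
hold $\gamma$ and $\gamma'$.

\subsection{Lanes}

An obligation in force remembers nothing, so it cannot keep track of the current
stage of a pattern. We store the stage in the distance by which one register is
ahead of the other. A legal state $[(a,i),(b,j)]$ has \emph{row} $j$ and
\emph{lag} $\lambda=(i-j)\bmod N$.

\begin{definition}[Lanes]\label{def:lanes}
For a pattern $\pi=(T_1,\dots,T_m)$, let $S_\pi$ be the set of legal states
$[(a,i),(b,j)]$ whose lag $\lambda$ satisfies one of the following:
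\begin{description}
\item[lane $k$, for $1\le k\le m$:] $\lambda\in\{4k,4k+1\}$, and
$(a,b)\in T_k$ if $j=0$;
\item[bridge $k$, for $1\le k<m$:] $\lambda\in\{4k+2,4k+3\}$ and $j=N-k$.
\end{description}
Let $I_\pi$ and $F_\pi$ be the states of $S_\pi$ in row $0$ with lag $4$ and
lag $4m$, respectively.
\end{definition}

A bridge occupies a single row, which makes it one-way. We identify a set of
states with a formula defining it.

\begin{definition}[Framework of a Pattern Set]\label{def:framework}
The framework $\mathcal F(\Pi)$ consists of the following maintenance
obligations:
\begin{description}
\item[(O1)] $\Obl^m\langle \text{legal},\top,\bot\rangle$;
\item[(O2)] $\Obl^m\langle R_\gamma\vee\bigvee_{\gamma\to\gamma'}R_{\gamma'},\;
R_\gamma,\;\neg R_\gamma\rangle$, for $R\in\{P,Q\}$ and $\gamma\in\Gamma$;
\item[(O3)] $\Obl^m\langle\neg F_\pi,\;I_\pi,\;\neg S_\pi\rangle$, for
$\pi\in\Pi$.
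\end{description}
\end{definition}

Obligation (O1) is violated by any illegal state. Among legal states, (O2) is
violated exactly when a register changes to a value that is not a successor of
its previous one. Obligation (O3) is violated by passing from $I_\pi$ to $F_\pi$
without leaving $S_\pi$.

\begin{theorem}[Patterns to Obligations]\label{thm:framework}
Let $\Pi$ be a nonempty finite set of patterns. If $\Pi$ is unavoidable, then
$\mathcal F(\Pi)$ has aggregation tables. If $\Pi$ is separating, then it has
none.
\end{theorem}

The first claim concerns all process models, including those whose branches
write to both registers or to only part of a register. Its proof shows that such
behaviour either is harmless or lets us violate (O1) or (O2) with few switches.
Together with the earlier theorems, this gives the main result.

\begin{theorem}[Undecidability]\label{thm:undec}
The problem of whether a given finite set of maintenance obligations, in the
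sense of Definition~\ref{def:obl}, has aggregation tables is r.e.-complete, and
so undecidable. Moreover, no computable function of the size of such a framework
bounds the least number of classes in its tables, when they exist.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have shown that a regulation with a regular failure language falls into
exactly one of two cases:

\begin{description}
\item[Bounded] A fixed number of switches between two task sequences always
suffices to expose a violation. Tables can then be computed, and they decide
full compliance in linear time, even for models with loops.
\item[Not Bounded] No finite classification of blocks decides full compliance
by aggregation, however the classes are chosen.
\end{description}

For sets of maintenance obligations with formulae evaluated on states, no
algorithm tells the two cases apart. Decidable conditions for the existence of
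tables, such as the one in Example~\ref{ex:delta}, must therefore miss some
frameworks that have them.

These results concern finite tables, and do not say that full compliance is
intractable when there are none. Also, the number of obligations in our
reduction grows with the tile set, and their triggers are evaluated on states.
We leave open whether undecidability persists with a fixed number of
obligations, or with literal triggers looked up in annotations.

\newpage
\appendix

\section{Bounded Switching}\label{app:bounded}

Fix $L\subseteq A^*$. A word or schedule $w$ \emph{fails in} the context $(x,y)$
if $xwy\in L$.

\begin{definition}[Equivalence]\label{def:equiv}
Sets $X,X'\subseteq A^*$ are equivalent, written $X\equiv X'$, if for all
$x,v,y\in A^*$,
\[
x(X\sh v)y\cap L\neq\emptyset\iff x(X'\sh v)y\cap L\neq\emptyset .
\]
For single words we write $u\equiv u'$.
\end{definition}

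We use equivalence mainly as follows. Suppose that a factor of a failing word is
a schedule of $(u,v)$, and that $u\equiv u'$ and $v\equiv v'$. Applying the
definition twice, we can replace this factor by some schedule of $(u',v')$ so
that the word still fails.

\begin{lemma}[Congruence]\label{lem:cong}
Equivalence is preserved by union, concatenation, interleaving and iteration
$X\mapsto X^+$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item The map $X\mapsto x(X\sh v)y$ commutes with arbitrary unions, so these
preserve equivalence.
\item The set $x(XZ\sh v)y$ is the union of the sets $x(X\sh v')y'$ over all
$v=v'v''$ and $y'\in(Z\sh v'')y$. Hence $X\equiv X'$ implies $XZ\equiv X'Z$.
Symmetrically, it implies $ZX\equiv ZX'$.
\item The set $(X\sh Z)\sh v$ is the union of the sets $X\sh v'$ over
$v'\in Z\sh v$. Hence $X\equiv X'$ implies $X\sh Z\equiv X'\sh Z$.
\item The claim for $X^+$ follows from 1.\ and 2. \qed
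\end{enumerate}
\end{proof}

\subsection{From Tables to a Bound}

In this subsection $L$ has tables with $c$ classes, and $n=c+1$.

\begin{lemma}[Finite Monoid]\label{lem:monoid}
The monoid $A^*/{\equiv}$ has at most $n$ elements. Every nonempty word is
equivalent to a nonempty word of length at most $n$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item For a nonempty word $u$, let $B_u$ be a block built with \kwd{SEQ} whose
only execution is $u$. The executions of
\[
\kwd{SEQ}(B_x,\kwd{SEQ}(\kwd{AND}(B_u,B_v),B_y))
\]
are $x(u\sh v)y$, where the parts for empty $x$, $v$ or $y$ are omitted.
\item The class of this block depends on $u$ only through $\kwd{cl}(B_u)$. So
$\kwd{cl}(B_u)=\kwd{cl}(B_{u'})$ implies $u\equiv u'$. The empty word adds at
most one element.
\item A word longer than $n$ has two equivalent nonempty prefixes, and by
Lemma~\ref{lem:cong} the part between them can be deleted. \qed
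\end{enumerate}
\end{proof}

Call a word $z$ a \emph{short idempotent} if $1\le|z|\le n$ and $zz\equiv z$.
Let $X_z$ be the set of factors of powers of $z$. A pair of sets $(X,Y)$ is
\emph{$k$-bounded} if the implication in Definition~\ref{def:bounded} holds for
all $u\in X$, $v\in Y$ and all contexts. This notion is symmetric in $X$ and
$Y$.

\begin{lemma}[Periodic Words]\label{lem:periodic}
For short idempotents $z,z'$, the pair $(X_z,X_{z'})$ is $12n^3$-bounded.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Let $u\in X_z$ and $v\in X_{z'}$, and let $w$ be a schedule of $(u,v)$
that fails in a given context and has the fewest segments. Put $D=4n+2$. As
$2n^2D\le12n^3$, it suffices to refute that $w$ has at least $2n^2D$ segments.
\item Cut $w$ after $0,D,2D,\dots,2n^2D$ segments. Label each cut with the
number of tasks of $u$ before it, modulo $|z|$, and the number of tasks of $v$
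before it, modulo $|z'|$. There are at most $n^2$ labels, so three cuts have the
same label.
\item These cuts delimit consecutive factors $w_1,w_2$ of $w$, each with at
least $D$ segments. There are cyclic shifts $\alpha$ of $z$ and $\beta$ of $z'$
such that $w_i$ is a schedule of $(\alpha^{a_i},\beta^{b_i})$. Each $w_i$ has
more than $2n$ tasks of each origin, so $a_i,b_i\ge2$.
\item Write $z=z_1z_2$ and $\alpha=z_2z_1$. For $a\ge2$ we have
$\alpha^a=z_2z^{a-1}z_1\equiv z_2zz_1=\alpha^2$. Likewise
$\beta^b\equiv\beta^2$ for $b\ge2$.
\item By 4., we can preserve failure while replacing first $w_1$ by a schedule
of $(\alpha^{a_1+a_2-2},\beta^2)$, and then $w_2$ by a schedule of
$(\alpha^2,\beta^{b_1+b_2-2})$. The result is again a schedule of $(u,v)$.
\item Since $\alpha^2$ and $\beta^2$ have at most $2n$ tasks, each replacement
has at most $4n+1<D$ segments. This contradicts the choice of $w$. \qed
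\end{enumerate}
\end{proof}

We use Simon's theorem~\cite{Sim90} in the following form. Given a morphism from
$A^*$ to a monoid with at most $n$ elements, say that a letter has height $0$,
and that a word has height at most $h+1$ if it has height at most $h$ or is a
product $u_1\cdots u_m$ of words of height at most $h$, where either $m=2$ or
all the $u_i$ have the same idempotent image. Then every nonempty word has
height at most $9n$.

\begin{lemma}[Lifting]\label{lem:lifting}
Let $Y$ be closed under factors and let $k\ge1$. If $(X_z,Y)$ is $k$-bounded for
every short idempotent $z$, then $(A^*,Y)$ is $3(2k)^{9n}$-bounded.
\end{lemma}

\begin{proof}
Apply Simon's theorem to the monoid $A^*/{\equiv}$, and let $K_h=3(2k)^h$. We
show by induction on $h$ that if $u$ has height at most $h$, $v\in Y$, and some
schedule of $(u,v)$ fails in a context, then so does one with at most $K_h$
segments. If $|u|\le1$, every schedule has at most three segments. Now let
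$u=u_1\cdots u_m$ with factors of height at most $h$.

\smallskip\noindent\textbf{First case}: $m=2$. A failing schedule splits into
schedules of $(u_1,v_1)$ and $(u_2,v_2)$, where $v=v_1v_2$. Apply the induction
hypothesis to one and then to the other, treating the rest as context. This
gives at most $2K_h\le K_{h+1}$ segments.

\smallskip\noindent\textbf{Second case}: all the $u_i$ have the same idempotent
image.
\begin{enumerate}
\item By Lemma~\ref{lem:monoid}, there is a short idempotent $z$ with
$u_i\equiv z$ for all $i$. So $u\equiv z^m$, and some schedule of $(z^m,v)$
fails. By assumption, we can take one with at most $k$ segments. Call it $w$.
\item The \emph{span} of the $i$th copy of $z$ is the factor of $w$ from its
first task to its last. The spans are disjoint. A copy is \emph{broken} if its
span contains a task of $v$, and hence a whole segment of $v$. So at most $k$
copies are broken.
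\item Cutting $w$ at both ends of each broken span adds at most $2k$ segments.
So the pieces outside the broken spans have at most $3k$ segments in total.
\item Replace each unbroken copy by the corresponding $u_i$. This preserves
failure and the count in 3.
\item The span of a broken copy, say the $i$th, is a schedule of $(z,v')$ for a
factor $v'$ of $v$. Since $z\equiv u_i$, it can be replaced by a schedule of
$(u_i,v')$ while preserving failure. Since $v'\in Y$, the induction hypothesis
lets us take one with at most $K_h$ segments. Do this for each broken copy in
turn.
\item The result is a failing schedule of $(u,v)$ with at most
$3k+kK_h\le K_{h+1}$ segments. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{thm:char}, part 1]
For a short idempotent $z'$, Lemmas~\ref{lem:periodic} and~\ref{lem:lifting}
with $Y=X_{z'}$ show that $(A^*,X_{z'})$ is $k_1$-bounded. By symmetry, so is
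$(X_{z'},A^*)$. Lemma~\ref{lem:lifting} with $Y=A^*$ now shows that $(A^*,A^*)$
is $3(2k_1)^{9n}$-bounded. \qed
\end{proof}

\subsection{From a Bound to Tables}

Let $\varphi$ map each word to its transition function in a deterministic
automaton for $L$, with the identity written $1$. The \emph{$k$-profile} of a
word $u$ is
\[
\pr_k(u)=\{(\varphi(u_1),\dots,\varphi(u_k)) : u=u_1\cdots u_k\},
\]
where the factors may be empty. It determines $\varphi(u)$, and $\pr_j(u)$ for
$j\le k$.

\begin{lemma}[Profiles]\label{lem:profiles}
One can compute a finite set $U_k$ of words that contains a word with each
possible $k$-profile.
\end{lemma}

\begin{proof}
The profile $\pr_k(ua)$ consists of the tuples
$(s_1,\dots,s_{i-1},s_i\varphi(a),1,\dots,1)$ such that $1\le i\le k$ and
$(s_1,\dots,s_i,1,\dots,1)\in\pr_k(u)$. Here we use that trailing factors with
image $1$ can be merged into the $i$th. So $\pr_k(ua)$ is determined by
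$\pr_k(u)$ and $a$. There are finitely many profiles, and a breadth-first search
from the empty word finds them all. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:char}, part 2]
\begin{enumerate}
\item The set of words $u_1v_1\cdots u_kv_k$ with $u=u_1\cdots u_k$ and
$v=v_1\cdots v_k$ contains $u\shk{k}v$ and is contained in $u\sh v$. Its image
under $\varphi$ depends only on $\pr_k(u)$ and $\pr_k(v)$.
\item By 1.\ and $k$-boundedness, whether $x(u\sh v)y$ intersects $L$ depends
only on the $k$-profiles of $x,u,v,y$.
\item By 2., it suffices to take $x,v,y\in U_k$ in Definition~\ref{def:equiv}.
So equivalence has finitely many classes, and is decidable for regular sets.
\item Start with the tasks, keeping one from each equivalence class. Apply
\kwd{SEQ}, \kwd{XOR}, \kwd{AND} and \kwd{LOOP} to the blocks kept so far, and
keep a new block whenever its set of executions, which is regular, is
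inequivalent to all the earlier ones. By 3., this is effective and terminates.
\item Take the kept blocks as classes, and the outcomes of the operations as
table entries. By Lemma~\ref{lem:cong}, every block is equivalent to its class.
Put a class in $C_{\mathrm{fail}}$ if it has an execution in $L$. This is
correct, by Definition~\ref{def:equiv} with $x,v,y$ empty. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{thm:fixedk}]
\begin{enumerate}
\item $L$ is $k$-bounded if and only if, for all $x,u,v,y$, whenever
$x(u\shk{k+1}v)y$ intersects $L$, so does $x(u\shk{k}v)y$. Indeed, under this
condition a failing schedule with more than $k$ segments can be improved by
replacing its first $k+1$ segments.
\item The condition in 1.\ depends only on the $(k+1)$-profiles of $x,u,v,y$.
So it suffices to check it for the words in $U_{k+1}$. \qed
\end{enumerate}
\end{proof}

\section{Unavoidable Patterns}\label{app:patterns}

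\subsection{Digit Tracks}

Fix $p\in\{7,11\}$ and drop the subscript. Congruences are modulo $p$ unless
stated otherwise. We use three direct consequences of the definitions.
\begin{itemize}
\item If $p^m\nmid n$, then $\dg(n+p^m)=\dg(n)$.
\item In a word of $E_c$, the pair $(1,3)$ occurs only at the start. The pair
$(p-1,1)$ occurs once, and what follows it determines $c$.
\item A bi-infinite word is counting if its factors of length $4$ are. Indeed,
consecutive factors share three positions. If they had different offsets $r,r'$
modulo $p$, one shared position $i$ would have $p\nmid i+r$ and $p\nmid i+r'$,
giving $i+r\equiv i+r'$.
\end{itemize}

\begin{lemma}[Mismatches]\label{lem:mismatch}
Let $e\ge0$ and $p\nmid\delta$. Let $f,g$ be words over $D_p$ on an interval of
integers, such that $f(n)=\dg(n)$ whenever $p^{e+1}\nmid n$, and
$g(n)=\dg(n+\delta p^e)$ whenever $p^{e+1}\nmid n+\delta p^e$. Then mismatches
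occur only at positions $kp^e$. Calling $k$ the index of such a position:
\begin{enumerate}
\item[(a)] If three consecutive letters $(a,b)$ of $\mu(f,g)$ all have
$b-a\equiv\delta'$, then $\delta\equiv\delta'$.
\item[(b)] If $\delta\equiv-2$, then $(4,2)$ occurs exactly at the indices
$k\equiv4$. The indices $k-1,k,k+1$, if in the interval, then give
$(3,1)(4,2)(5,3)$.
\item[(c)] If $\delta\equiv2$, then $(1,3)$ occurs exactly at the indices
$k\equiv1$, and $(4,2)$ only at indices $k\equiv0$. The indices
$(j-1)p+1,\dots,jp$, if in the interval, give a word of $E_c$ with
$c=f(jp^{e+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item If $p^e\nmid n$, then $f(n)=\dg(n)=\dg(n+\delta p^e)=g(n)$.
\item At index $k$, the value of $f$ is $k\bmod p$ unless $k\equiv0$, and that
of $g$ is $(k+\delta)\bmod p$ unless $k\equiv-\delta$. Call the indices in these
two residue classes \emph{singular}. Every other index gives a mismatch with
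difference $\delta$.
\item If three consecutive mismatches had singular indices, all indices between
them would be singular too, by 2. But three consecutive integers are never all
singular. This proves (a).
\item For $\delta\equiv-2$, the singular indices give pairs $(\cdot,p-2)$ and
$(2,\cdot)$. Neither is $(4,2)$, and (b) follows from 2.
\item For $\delta\equiv2$, the singular indices give a pair $(p-2,\cdot)$ at
$k\equiv p-2$ and a pair $(\cdot,2)$ at $k\equiv0$. Each is omitted from
$\mu(f,g)$ if its components are equal. As $p-2\notin\{1,4\}$, (c) follows from
2.\ and the definition of $E_c$. \qed
\end{enumerate}
\end{proof}

\begin{lemma}[Sound Tests]\label{lem:sound}
Let $f(n)=\dg(n)$ and $g(n)=\dg(n+b)$ on an interval where $n$ and $n+b$ are
positive. Then these tracks give rise to neither (R1) nor (R2). If $n$ is flat,
then $\lv(n)=\lv(n+b)$. If $n$ is raised, then $\lv(n)=\lv(n+b)+1$.
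\end{lemma}

\begin{proof}
\begin{enumerate}
\item Both words are counting, which excludes (R1). If $b=0$ there are no
mismatches. Otherwise write $b=\delta p^e$ with $p\nmid\delta$, so that
Lemma~\ref{lem:mismatch} applies.
\item Suppose that $\mu(f,g)$ has a factor in
$E_{c_1}E_{c_2}E_{c_3}E_{c_4}(1,3)$. It starts with $(1,3)(2,4)(3,5)$, so
$\delta\equiv2$ by (a). By (c), its letters $(1,3)$ mark the starts of five
consecutive periods, and $c_i=\dg(j+i)$ for some $j$. So $c_1c_2c_3c_4$ is
counting. Exchanging $f$ and $g$ and shifting the positions gives the same for
$\mu(g,f)$. This excludes (R2).
\item If $n$ is flat, then $\delta\equiv-2$ by (a), and $n$ has index $k\equiv4$
by (b). So $n=kp^e$ and $n+b=(k+\delta)p^e$ both have level $e$.
\item If $n$ is raised, then $\delta\equiv2$ by (a). By (c), the word of $E_3$
comes from a whole period, ending at an index $jp$ with $\dg(j)=3$. The word of
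$E_4$ lies within the next period and ends with $(4,2)$, so $n$ has index
$(j+1)p$.
\item In 4.\ we have $p\nmid j+1$, since otherwise $\dg(j)=p-1$. So
$\lv(n)=e+1$, while $n+b=((j+1)p+\delta)p^e$ has level $e$. \qed
\end{enumerate}
\end{proof}

A bi-infinite word $f$ is \emph{$m$-correct with offset $a$} if $f(n)=\dg(n+a)$
whenever $p^m\nmid n+a$. Only the value of $a$ modulo $p^m$ matters.

\begin{lemma}[Forced Tracks]\label{lem:forced}
Let $f,g$ be bi-infinite words over $D_p$ such that no pair of equally long
factors of $f$ and $g$ gives rise to (R1) or (R2). Then, for every $m\ge1$, each
of them is $m$-correct with some offset.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item By (R1) both words are counting, that is, $1$-correct.
\item Suppose that both are $m$-correct. The hypothesis is unaffected by
shifting either word, so let both offsets be $0$.
\item Compare $f(n)$ with $g(n+2p^{m-1})$. By Lemma~\ref{lem:mismatch}(c) with
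$e=m-1$, the mismatch word lies in $\cdots E_{c_j}E_{c_{j+1}}\cdots$, where
$c_j=f(jp^m)$.
\item By (R2), any four consecutive $c_j$ form a counting word. So there is $r$
with $f(jp^m)\equiv j+r$ whenever $p\nmid j+r$.
\item By 2.\ and 4., $f$ is $(m+1)$-correct with offset $rp^m$. The same
argument with $f$ and $g$ exchanged applies to $g$. \qed
\end{enumerate}
\end{proof}

\begin{lemma}[Complete Tests]\label{lem:complete}
Let $f,g$ be $m$-correct with offset $0$. Let $\dg(i)=4$, $\dg(j)=2$ and
$\lv(j)=e\le m-2$, and compare $f(n)$ with $g(n+j-i)$. If $\lv(i)=e$, then $i$
is flat. If $\lv(i)=e+1$, then $i$ is raised.
\end{lemma}

\begin{proof}
If $\lv(i)=e$, then $j-i=\delta p^e$ with $\delta\equiv-2$, and $i$ has index
$k\equiv4$. So $i$ is flat by Lemma~\ref{lem:mismatch}(b).

If $\lv(i)=e+1$, then $j-i=\delta p^e$ with $\delta\equiv2$. The positions
$i-p^{e+1}$ and $i$ have level $e+1<m$, so $f$ has the values $3$ and $4$ there.
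By Lemma~\ref{lem:mismatch}(c), the two periods ending at $i$ give a word of
$E_3E_4$ whose last letter comes from $i$. \qed
\end{proof}

\subsection{Tiles to Patterns}

\begin{lemma}[Conditions as Patterns]\label{lem:aspatterns}
From $W$ one can compute a finite set $\Pi$ of patterns with the following
properties. Two words with a forbidden pair of factors meet $\Pi$. The converse
holds if the first word has no two equal adjacent letters.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Each of (R1)--(R4) is witnessed by a bounded number of positions with
given pairs of letters. A factor of a mismatch word also requires the digits of
that track to agree at all other positions between its first and last witness.
For (R3), we merge the witnesses for the two tracks in each of the finitely many
possible orders.
\item By 1., a pair is forbidden exactly when, read as a word over
$\Omega\times\Omega$, it has a factor in one of finitely many computable
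languages
\[
s_0\,G_1^*\,s_1\cdots G_q^*\,s_q,\qquad
s_i\in\Omega\times\Omega,\quad G_i\subseteq\Omega\times\Omega .
\]
\item In each of these, replace every $s_i$ by $\{s_i\}^+$, and every $G_i^*$
either by $G_i^+$ or by nothing, in all possible ways. Let $\Pi$ be the set of
the resulting patterns.
\item The patterns cover the languages in 2. If the first word has no two equal
adjacent letters, then $\{s_i\}^+$ can only match one position, so they cover
nothing more. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{thm:tiles}]
Take $\Pi$ from Lemma~\ref{lem:aspatterns}.

\smallskip\noindent\textbf{Soundness}: if $W$ tiles the plane, then $\Pi$ is
separating.
\begin{enumerate}
\item Let $\theta(e,e')$ be the tile at cell $(e,e')$ of a tiling. Let $u_n$
have positions $1,\dots,n+1$. At position $i$ it has digits $\dg_7(i)$ and
$\dg_{11}(i)$, tile $\theta(\lv_7(i),\lv_{11}(i))$ and parity $i\bmod2$. Its
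flag is $1$ exactly at positions $1$ and $n+1$.
\item By Lemma~\ref{lem:sound}, no pair of factors of $u_n$ and $u_{n'}$
satisfies (R1), (R2) or (R3). Some pair satisfies (R4) exactly when $n=n'$.
\item Adjacent letters differ in their parity. By 2.\ and
Lemma~\ref{lem:aspatterns}, $u_n$ and $u_{n'}$ meet $\Pi$ exactly when $n=n'$.
\end{enumerate}

\noindent\textbf{Completeness}: if $\Pi$ is not unavoidable, then $W$ tiles the
plane.
\begin{enumerate}
\item There are arbitrarily long pairs of words that do not meet $\Pi$. By
compactness, there is a pair $u,v$ of bi-infinite words that does not. By
Lemma~\ref{lem:aspatterns}, it has no forbidden pair of factors.
\item Fix $m\ge2$. By Lemma~\ref{lem:forced}, all four tracks are $m$-correct.
By the Chinese remainder theorem, we can shift $u$ and $v$ so that all four
offsets are $0$.
\item For $0\le e,e'\le m-2$, the same theorem gives integers $i_{e,e'}$ and
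$j_{e,e'}$ with level $e$ in base $7$ and level $e'$ in base $11$, such that
both digits of $i_{e,e'}$ are $4$ and both digits of $j_{e,e'}$ are $2$. Let
$\theta(e,e')$ be the tile of $v$ at $j_{e,e'}$.
\item Align position $i_{e,e'}$ of $u$ with position $j_{e,e'}$ of $v$. By
Lemma~\ref{lem:complete}, it is flat in both tracks. By (R3), the tile of $u$ at
$i_{e,e'}$ is also $\theta(e,e')$.
\item For $e<m-2$, align $i_{e+1,e'}$ with $j_{e,e'}$. By
Lemma~\ref{lem:complete}, this position is raised in the $7$-tracks and flat in
the $11$-tracks. By 4.\ and (R3), $\theta(e+1,e')$ may stand to the right of
$\theta(e,e')$. In the same way, $\theta(e,e'+1)$ may stand above
$\theta(e,e')$ for $e'<m-2$.
\item So $W$ tiles a square of side $m-1$, for every $m$. \qed
\end{enumerate}
\end{proof}

\section{From Patterns to Obligations}\label{app:obligations}

Let $L$ be the failure language of $\mathcal F(\Pi)$. All obligations are of
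maintenance type, so Definition~\ref{def:obl} gives two facts. Every extension
of a word in $L$ is in $L$. Also, whether a trace is violating is unaffected by
repeating a state in place, or by deleting such a repetition.

\subsection{Lanes}

A \emph{walk} over words $u,v\in\Omega^+$ is a sequence of legal states obtained
as follows. Place one pointer anywhere on $\ex(u)$ and one anywhere on $\ex(v)$,
and at each step advance exactly one of them by one position. The registers $P$
and $Q$ hold the letters under the two pointers.

\begin{lemma}[Walks]\label{lem:walk}
Some walk over $u,v$ violates the obligation (O3) of a pattern $\pi$ if and only
if $u$ and $v$ meet $\pi$.
\end{lemma}

\begin{proof}
Let $\pi=(T_1,\dots,T_m)$.

\smallskip\noindent\textbf{Soundness}:
\begin{enumerate}
\item A violating walk has a part that leads from $I_\pi$ to $F_\pi$ within
$S_\pi$. Consider this part only.
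\item Advancing $P$ increases the lag by one, and advancing $Q$ decreases it by
one and changes the row. The lag stays in $\{4,\dots,4m+1\}$, and $4m+1\le N-3$,
so it never wraps around modulo $N$.
\item By 2., the successive visits to row $0$ show consecutive letters of $v$ in
$Q$ and consecutive letters of $u$ in $P$.
\item Say that the walk is at stage $k$ if its lag is in $\{4k-1,\dots,4k+2\}$.
The stage changes only by a step between lags $4k+2$ and $4k+3$. Both states of
such a step are in row $N-k$, so the step advances $P$, and the stage rises from
$k$ to $k+1$.
\item After that, the next rise needs row $N-k-1$, which does not recur before
row $0$. So the stage rises at most once between successive visits to row $0$,
and never during such a visit.
\item The first visit is at stage $1$ and the last at stage $m$. At a visit at
stage $k$, the pair of letters is in $T_k$. By 3.--5., $u$ and $v$ meet $\pi$.
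\end{enumerate}

\noindent\textbf{Completeness}:
\begin{enumerate}
\item Take factors of $u$ and $v$ matching $T_1^+\cdots T_m^+$, which assigns a
stage to each pair of letters. Start at the first pair, in row $0$ with lag $4$.
This state is in $I_\pi$.
\item At lag $4k$, advance $P$ and then $Q$, which gives lag $4k$ in the next
row. There is one exception: in row $N-k$, if the next pair of letters has stage
$k+1$, advance $P$ five times and then $Q$. This crosses bridge $k$ and gives
lag $4(k+1)$.
\item Each pair of letters is thus reached in row $0$ in the lane of its stage.
The walk stays in $S_\pi$, and we stop it on reaching the last pair, which is a
state of $F_\pi$. \qed
\end{enumerate}
\end{proof}

\subsection{Separating Patterns}

\begin{proof}[Theorem~\ref{thm:framework}, second claim]
\begin{enumerate}
\item Let $u_1,u_2,\dots$ be separating words. To \emph{write} $\gamma$ in a
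register is to make its variable for $\gamma$ true and its other variables
false. Let $x$ be one task that writes $(a,N-1)$ in both registers, for some
$a\in\Omega$. Let $w_n$ write the letters of $\ex(u_n)$ in $P$, one per task,
and let $w'_n$ do the same in $Q$.
\item No word of $x(w_n\sh w'_{n'})$ violates (O1) or (O2). A violation of (O3)
starts with $P$ at index $4$ and $Q$ at index $0$, hence after both registers
have left their initial value. So it lies in a walk over $u_n,u_{n'}$.
Conversely, every such walk is part of the trace of one of these words.
\item By 2.\ and Lemma~\ref{lem:walk}, $x(w_n\sh w'_{n'})$ intersects $L$
exactly when $n=n'$.
\item So the words $w_n$ are pairwise inequivalent. By Lemma~\ref{lem:monoid},
$L$ has no tables. \qed
\end{enumerate}
\end{proof}

\subsection{Unavoidable Patterns}

Suppose that any two words of length $\ell$ meet $\Pi$, and let $J=(\ell+1)N$.
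From now on $u,v,x,y$ are arbitrary words of tasks. A word is \emph{proper} if
it violates neither (O1) nor (O2).

A task \emph{names} $\gamma$ in register $R$ if its annotation contains the
positive literal $R_\gamma$. Suppose that a task leads from a legal state to a
legal state. If it names $\gamma$ in $R$, then $R$ holds $\gamma$ afterwards. If
it names nothing in $R$, then it makes no variable of $R$ true, so $R$ is
unchanged. This gives the following observation.
\begin{quote}
$(*)$ When tasks are executed from a legal state, either some state is illegal,
so that the word is in $L$, or each register always holds the value last named
in it, or its starting value if none has been named.
\end{quote}

\begin{lemma}[Proper Schedules]\label{lem:proper}
Let $w$ be a schedule of $(u,v)$ that fails in $(x,y)$, where $x$ is nonempty
and $xw$ is proper. Then some schedule of $(u,v)$ with at most $3J$ segments
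fails in $(x,y)$.
\end{lemma}

\begin{proof}
Call a task of $w$ \emph{active} if it changes the state in the trace of $xw$.
Say that there is a \emph{conflict} if a task of $u$ and a task of $v$ name
different values in the same register.

\smallskip\noindent\textbf{First case}: there is a conflict.
\begin{enumerate}
\item Let the two values be $\gamma$ and $\gamma'$. As $N\ge3$, they are not
successors of each other in both directions. Say $\gamma\not\to\gamma'$.
\item Run $u$ and then $v$ up to just before the two tasks. Run the task naming
$\gamma$, then the task naming $\gamma'$, and then the rest of $u$ and of $v$.
\item This schedule has at most six segments. By $(*)$, it violates (O1) or
(O2).
\end{enumerate}

\noindent\textbf{Second case}: there is no conflict, and one of the words, say
$v$, has fewer than $J$ active tasks.
\begin{enumerate}
\item The active tasks of $v$ divide the rest of $w$ into at most $J$ pieces. In
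each piece, run the tasks of $u$ first and those of $v$ afterwards. The new
schedule has at most $3J$ segments.
\item Consider one piece, started in the same state as in $w$. Its tasks from
$v$ were inactive. So its tasks from $u$ alone produce the same states as the
original piece, up to repetition.
\item Suppose that one of its tasks from $v$ names $\gamma$ in a register. In
$w$, the register held $\gamma$ at that point. It did not change later in the
piece, since a task of $u$ would have had to name another value. So it holds
$\gamma$ at the end of the piece.
\item By 2., 3.\ and $(*)$, the postponed tasks either cause an illegal state or
change nothing.
\item By induction over the pieces, the new word either violates (O1) or has the
same trace as $xwy$ up to repetition. In both cases it is in $L$.
\end{enumerate}

\noindent\textbf{Third case}: there is no conflict, and both words have at least
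$J$ active tasks.
\begin{enumerate}
\item An active task changes a register and names its new value. As $J\ge3$, the
word $u$ changes some register twice, and so names two different values in it.
Since there is no conflict, $v$ names nothing in that register.
\item By 1., all active tasks of $v$ change the other register, and in the same
way $u$ names nothing in that one. Exchanging $u$ and $v$ if necessary, only $u$
names values in $P$ and only $v$ names values in $Q$.
\item By 2.\ and $(*)$, in any schedule and as long as the states are legal, the
value of $P$ depends only on how much of $u$ has been run. The value of $Q$
depends only on how much of $v$ has been run.
\item Since $xw$ is proper, each value written by an active task of $u$ is a
successor of the previous value. So the first $J$ of these values contain a
factor $\ex(u')$ with $u'\in\Omega^\ell$. Likewise, those of $v$ contain a
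factor $\ex(v')$ with $v'\in\Omega^\ell$.
\item The words $u'$ and $v'$ meet $\Pi$. By Lemma~\ref{lem:walk}, some walk
over them violates (O3). It has fewer than $2\ell N$ steps.
\item Run $u$ and then $v$ through the active tasks that give the first state of
the walk. For each step of the walk, run the corresponding word through its next
active task. Then run the rest of $u$ and of $v$. This schedule has at most
$2\ell N+4\le3J$ segments.
\item By 3., its trace has an illegal state or contains the walk, up to
repetition. In both cases the schedule fails. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{thm:framework}, first claim]
By Theorem~\ref{thm:char}, it suffices to show that $L$ is $(3J+4)$-bounded. Let
$w$ be a nonempty schedule of $(u,v)$ that fails in $(x,y)$.
\begin{enumerate}
\item If $x$ is empty, move the first task of $w$ into $x$. This costs at most
one segment, and we may now assume that $x$ is nonempty.
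\item If $x$ is not proper, every schedule fails, including $uv$. If $xw$ is
proper, Lemma~\ref{lem:proper} applies.
\item Otherwise write $w=w_1aw_2$, where $xw_1$ is proper and $xw_1a$ is not.
Then $w_1$ fails in $(x,a)$. By Lemma~\ref{lem:proper}, it can be rescheduled
with at most $3J$ segments so that it still does. Append $a$, the rest of $u$
and the rest of $v$. This adds at most three segments, and the result fails in
$(x,y)$ because $L$ is closed under extension. \qed
\end{enumerate}
\end{proof}

\subsection{Undecidability}

\begin{proof}[Theorem~\ref{thm:undec}]
\begin{enumerate}
\item By Theorems~\ref{thm:char} and~\ref{thm:fixedk}, a framework has tables
exactly when a decidable test succeeds for some $k$. So the problem is
recursively enumerable.
\item From a tile set $W$, compute $\Pi$ by Theorem~\ref{thm:tiles}, and then
$\mathcal F(\Pi)$. By Theorem~\ref{thm:framework}, this framework has tables if
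and only if $W$ does not tile the plane. By Berger's theorem, the problem is
r.e.-hard.
\item Suppose that the least number of classes had a computable bound. By
Theorem~\ref{thm:char}, we could compute from a framework a number $k$ such that
it has tables exactly when its failure language is $k$-bounded.
Theorem~\ref{thm:fixedk} would then decide the problem, contradicting 2. \qed
\end{enumerate}
\end{proof}

\end{document}
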